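# Perturbing and Measuring Semidefinite Programs: The Probability of a Measured Gap of Given Size

Claude

*Autonomous unpublished manuscript*

**Key words:** Semidefinite Programming, Strict Complementarity, central path, smoothed analysis, generic initial ideals.

## Abstract

A Semidefinite Program, SDP, can have an optimal pair but no strictly complementary one. Wei and Wolkowicz estimate the size of this failure by sorting the eigenvalues of a central pair into three groups, of sizes $r,k,s$. The middle size $k$ is the measured gap. Random noise removes the exact gap, but a measured gap can remain at any barrier parameter $\mu>0$.

We determine how rare each outcome is. Fix any onto constraint map and any tolerances, and add Gaussian noise of fixed level to both $b$ and $C$. The probability that the central path exists and shows $(r,k,s)$ is $\Theta(\mu^{K/2})$ as $\mu\downarrow0$. The integer $K\ge k(k+1)/2$ is given by two rank computations. The upper bound holds for all $\mu$, involves no condition number, and extends to entrywise uniform noise. For a family of Wei–Wolkowicz instances of order $3k$, the bound is attained in a small-noise limit, up to an absolute constant in its base.

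## 1 Introduction

Every solvable Linear Program, LP, has a strictly complementary optimal pair. For an SDP of order $n$, the largest ranks of primal and dual optimal solutions can add up to $n-g$ with $g>0$. Wei and Wolkowicz [18] call such instances *hard*. They generate them with any prescribed gap $g$, introduce two measures $g_t,g_s$ of this gap, and observe that iteration counts grow with it. Pataki [14] has since given a generator for all hard instances.

Almost every instance has $g=0$, see [2, 15]. This says little about the measures, which are evaluated at finite accuracy. In this paper we ask: *if the data are noisy, how likely is a measured gap of a given size?*

We consider the pair
$$\text{(PSDP)}\qquad \min\ \operatorname{trace}CX\quad\text{s.t.}\quad \mathcal A(X)=b,\ X\succeq0,$$
$$\text{(DSDP)}\qquad \max\ b^Ty\quad\text{s.t.}\quad \mathcal A^*(y)+Z=C,\ Z\succeq0,$$
where $\mathcal A:\mathcal S^n\to\mathbb R^m$ is onto. The space $\mathcal S^n$ of symmetric matrices carries the trace inner product and has dimension $t(n):=n(n+1)/2$. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$. We write $L=\ker\mathcal A$ and $M=L^\perp$, with orthogonal projections $P_L,P_M$.

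If both problems satisfy Slater's condition, then each $\mu>0$ determines a unique feasible pair with $XZ=\mu I$, the *central pair*. Let $x_1\ge\dots\ge x_n$ and $z_i=\mu/x_i$ be its eigenvalues. Fix tolerances $0<T_l<T_u$. The **reading** at $\mu$ is the triple $\pi(\mu)=(r,k,s)$ that counts the ratios $z_i/x_i$ in
$$(0,T_l],\qquad (T_l,T_u),\qquad [T_u,\infty),$$
respectively. Its middle entry is the measure $g_t$ of [18], and the outer entries estimate the optimal ranks. An instance without a central path has no reading. Our probabilities are not conditioned on feasibility.

Among earlier results, the following are closest to ours.

- Spielman and Teng [16] bound the probability of near failure of strict complementarity in LP when the constraint matrix is also perturbed.
- Amelunxen and Bürgisser [3] find the distribution of the exact optimal rank when all SDP data are standard Gaussian.
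- Smoothed analyses of low-rank methods [5, 6] give robust forms of the rank bound [13]. They count small eigenvalues of $Z$ alone, need a bound on the multipliers, and apply only to counts $q$ with $t(q)>m$.
- For a fixed matrix plus random noise, the probability of $k$ eigenvalues in a short interval is bounded with exponent $k$ in [1], and with exponent close to $k^2/2$ in [12]. These results do not cover $X-Z$, which depends nonlinearly on the noise.

The recent preprints [19, 20] treat neighbouring questions on typical running time and on rank and stability. We have seen only excerpts of them and use nothing from them. Our contribution concerns larger gaps and the full reading, and we claim no priority for estimates on a single small eigenvalue.

### 1.1 Outline and Main Results

Section 2 describes the noise. Section 3 defines an integer $K(\pi)$, which depends only on $\mathcal A$ and $\pi=(r,k,s)$. It satisfies
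$$K(\pi)\ \ge\ \max\{\,t(k),\ \ t(r+k)-m,\ \ t(s+k)+m-t(n)\,\},\tag{1.1}$$
with equality for almost every $\mathcal A$.

Take Gaussian noise of level $\sigma$ in both $b$ and $C$, and tolerances $T_l=T^{-2}$, $T_u=T^2$. Theorems 3.3 and 3.4 show that, for **every** onto $\mathcal A$, every unperturbed instance, and every $\pi$ with $K=K(\pi)\ge1$,
$$c\,\mu^{K/2}\ \le\ \Pr[\pi(\mu)=\pi]\ \le\ \left(\frac{e\,n^{3/2}\,T\sqrt\mu}{\sigma K}\right)^{K}.\tag{1.2}$$
The upper bound holds for all $\mu$. The lower bound holds for small $\mu$, with $c>0$ depending on the instance, $\sigma$ and $T$.

Corollary 3.5 gives a bound with exponent $t(k)$ at the limit of the central path, and another for all feasible iterates in a wide neighbourhood of the path at once. Section 4 shows that the base in (1.2) has the right order on a generated family with $n=3k$.

## 2 Generating Perturbed SDP Instances

**Definition 2.1** *A lower semicontinuous probability density $\varrho$ on $\mathcal S^n$ has* roughness at most $\omega$ *if*
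$$\int\sup_{\|V\|_2\le\tau}\varrho(Y-V)\,dY\le e^{\omega\tau}\qquad\text{for all }\tau\ge0.$$

**Algorithm 2.2** *Perturbing an instance $(\mathcal A,\bar b,\bar C)$*

1. Choose any $\bar X\in\mathcal S^n$ with $\mathcal A(\bar X)=\bar b$.
2. Draw independent $N_1,N_2\in\mathcal S^n$ from densities of roughness at most $\omega$.
3. Set $X_0:=\bar X+N_1$, $b:=\mathcal A(X_0)$ and $C:=\bar C+N_2$. Leave $\mathcal A$ unchanged.

*Gaussian noise of level $\sigma$* means $N_i=\sigma G_i$, where $G_i$ is standard Gaussian, i.e. has density proportional to $e^{-\|G\|^2/2}$. If the constraint matrices are orthonormal, this adds independent $N(0,\sigma^2)$ errors to the entries of $\bar b$. *Uniform noise of level $\sigma$* means that the entries of $N_i$ on and above the diagonal are independent and uniform on $(-\sigma,\sigma)$.

**Lemma 2.3** *One can take $\omega=n^{3/2}/\sigma$ for Gaussian noise, and $\omega=t(n)/\sigma$ for uniform noise.*

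**Proof.** Vitale's inequality [17] states that, for standard Gaussian $G$ and a compact set $\mathcal B$,
$$\mathbb E\exp\sup_{V\in\mathcal B}\left(\langle G,V\rangle-\tfrac12\|V\|^2\right)\le\exp\mathbb E\sup_{V\in\mathcal B}\langle G,V\rangle .$$
For $\mathcal B=\{\|V\|_2\le\tau/\sigma\}$, the left side is the integral in Definition 2.1. The exponent on the right is at most $(\tau/\sigma)\sqrt n\,\mathbb E\|G\|\le\tau n^{3/2}/\sigma$.

For uniform noise, $|V_{ij}|\le\|V\|_2$ bounds the integral by $(1+\tau/\sigma)^{t(n)}$. ∎

We encode the data in the single matrix $D:=P_MX_0-P_LC$. A pair $X,Z$ satisfies the primal and dual linear equations exactly when $D=P_MX-P_LZ$. If $\varrho_1,\varrho_2$ are the densities of $X_0$ and $C$, then $D$ has the density $f$ given by
$$f(P_MX-P_LZ)=\int_L\varrho_1(X+U)\,dU\int_M\varrho_2(Z+U)\,dU.\tag{2.1}$$

Next we parametrize central pairs by $W=X-Z$, as in Minty's parametrization [11] and in smoothing methods [10]. Put
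$$x(w)=\tfrac12\left(\sqrt{w^2+4\mu}+w\right),\qquad z(w)=\tfrac12\left(\sqrt{w^2+4\mu}-w\right).$$
Then $W\mapsto(x(W),z(W))$ is a bijection from $\mathcal S^n$ onto the positive definite pairs with product $\mu I$. Hence the range of
$$F(W):=P_M\,x(W)-P_L\,z(W)$$
is the set $\mathcal F$ of data that have a central path, and $(x(W),z(W))$ is the central pair for the data $F(W)$.

Let $\mathcal E=\{(i,j):1\le i\le j\le n\}$. An orthogonal matrix $Q$ with columns $q_i$ gives an orthonormal basis of $\mathcal S^n$ indexed by $\mathcal E$, consisting of the matrices $q_iq_i^T$ and $(q_iq_j^T+q_jq_i^T)/\sqrt2$ for $i<j$. Write an orthonormal basis of $M$ in these coordinates, as the columns of a $t(n)\times m$ matrix $U$. For $S\subseteq\mathcal E$ with $|S|=m$, let $U_S$ consist of the rows in $S$, and set
$$p_S(Q):=(\det U_S)^2.$$
By the Cauchy–Binet formula, these numbers sum to $1$. We write $\phi[a,a']$ for a divided difference, with $\phi[a,a]=\phi'(a)$.

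**Lemma 2.4** *Let $\phi,\psi\in C^1(\mathbb R)$ with $\phi'>0>\psi'$. Then $\Phi(W)=P_M\phi(W)-P_L\psi(W)$ is $C^1$ and injective. At $W=Q\operatorname{Diag}(w)Q^T$,*
$$\det\Phi'(W)=\sum_{|S|=m}p_S(Q)\prod_{(i,j)\in S}\phi[w_i,w_j]\prod_{(i,j)\notin S}\big|\psi[w_i,w_j]\big|>0.\tag{2.2}$$

**Proof.** Suppose $\Phi(W)=\Phi(W')$. Then $\phi(W)-\phi(W')\in L$ and $\psi(W)-\psi(W')\in M$, so these two matrices are orthogonal. In terms of the eigenpairs of $W$ and $W'$,
$$0=\sum_{i,j}(q_i^Tq_j')^2\big(\phi(w_i)-\phi(w_j')\big)\big(\psi(w_i)-\psi(w_j')\big).$$
No term is positive, so every term vanishes. Therefore $q_i^T(W-W')q_j'=(w_i-w_j')\,q_i^Tq_j'=0$ for all $i,j$, and $W=W'$.

By the Daleckii–Krein formula [4, Theorem V.3.3], the matrix functions $\phi$ and $-\psi$ are $C^1$. In the basis above, their derivatives are the positive diagonal matrices $\alpha,\beta$ of divided differences. Thus
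$$\det\Phi'=\det\big(UU^T\alpha+(I-UU^T)\beta\big)=\det\beta\,\det\big(I+UU^T(\alpha\beta^{-1}-I)\big)=\det\beta\,\det(U^T\alpha\beta^{-1}U).$$
The Cauchy–Binet formula now gives (2.2). ∎

## 3 Measures of the Gap under Perturbation

### 3.1 The Exponent $K$

Fix nonnegative integers $\pi=(r,k,s)$ with sum $n$. We partition matrices into blocks of these orders.

**Definition 3.1** *For orthogonal $Q$, define the subspaces of $\mathcal S^n$*
$$\mathcal U_Q=\left\{Q\begin{bmatrix}*&*&0\\ *&0&0\\0&0&0\end{bmatrix}Q^T\right\},\qquad 
\mathcal V_Q=\left\{Q\begin{bmatrix}0&0&0\\0&0&*\\0&*&*\end{bmatrix}Q^T\right\}.$$
*The* exponent *of $\pi$ is*
$$K(\pi):=t(k)+\min_Q\big[\dim(L\cap\mathcal U_Q)+\dim(M\cap\mathcal V_Q)\big].$$

The two intersections have dimensions at least $(t(r)+rk-m)_+$ and $(t(s)+sk+m-t(n))_+$. At most one of these numbers is positive, and both are attained at $Q=I$ for almost every $\mathcal A$. This proves (1.1) and its equality case.

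Let $\mathcal E_U,\mathcal E_V\subseteq\mathcal E$ be the starred positions in the two patterns. Define the *cost* of $S\subseteq\mathcal E$ by
$$\operatorname{cost}(S):=\big|\{(i,j)\in S:i>r\}\big|+\big|\{(i,j)\notin S:j\le r+k\}\big|.\tag{3.1}$$
Each position in the middle diagonal block is counted exactly once, so
$$\operatorname{cost}(S)=t(k)+|\mathcal E_U\setminus S|+|\mathcal E_V\cap S|.\tag{3.2}$$

**Lemma 3.2**

1. *If $p_S(Q)>0$, then $\operatorname{cost}(S)\ge K(\pi)$.*
2. *There exist $S$, $Q$ and $\ell\in\{0,\dots,n\}$ such that $p_S(Q)>0$, $\operatorname{cost}(S)=K(\pi)$, and*
$$(i,j)\in S\Rightarrow i\le\ell,\qquad (i,j)\notin S\Rightarrow j>\ell.\tag{3.3}$$

**Proof.** 1. Since $U_S$ is invertible, no nonzero element of $M$ vanishes on $S$, and no nonzero element of $L$ is supported on $S$. Hence $\dim(M\cap\mathcal V_Q)\le|\mathcal E_V\cap S|$ and $\dim(L\cap\mathcal U_Q)\le|\mathcal E_U\setminus S|$. Now use (3.2).

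2. Identify $A\in\mathcal S^n$ with the quadratic form $\xi^TA\xi$, and $(i,j)$ with the monomial $\xi_i\xi_j$. Give the variables in the three blocks the weights $3,2,1$. Order monomials by degree, then by weight, then lexicographically, so that $\xi_1>\dots>\xi_n$. In this order, $\mathcal E_U$ consists of the largest quadratic monomials and $\mathcal E_V$ of the smallest.

For invertible $B$, let $S(B)$ be the set of the $m$ leading monomials of the nonzero forms in $B^TMB$. We use Galligo's theorem on generic initial ideals in characteristic zero [8, Theorems 15.18, 15.20, 15.23]. In degree two it states:

> $S(B)$ equals one set $S$ for all $B$ in a nonempty Zariski open set, and $S$ is closed under replacing a variable by one of smaller index.

Let $\ell$ be the number of squares in $S$. These squares are $\xi_1^2,\dots,\xi_\ell^2$, and the closure property gives (3.3).

Let $d_1(B)$ and $d_2(B)$ be the dimensions of the projections of $B^TMB$ onto the positions $\mathcal E_U$ and $\mathcal E\setminus\mathcal E_V$. Both sets are initial segments of the order. So, by row echelon form, $d_1$ and $d_2$ count the leading monomials in them, and
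$$\operatorname{cost}(S(B))=t(k)+\big(|\mathcal E_U|-d_1(B)\big)+\big(m-d_2(B)\big).$$
For orthogonal $B$, the two parentheses are the two dimensions in Definition 3.1. Both $d_1$ and $d_2$ are maximal on a nonempty Zariski open set. Hence $\operatorname{cost}(S)\le K(\pi)$.

Finally, take $B$ with $S(B)=S$, and factor $B=QR$ with $Q$ orthogonal and $R$ upper triangular. The substitution $\xi\mapsto R\xi$ preserves leading monomials, so $S(Q)=S$. Thus no nonzero element of $Q^TMQ$ vanishes on $S$, i.e. $p_S(Q)>0$. Item 1 gives $\operatorname{cost}(S)=K(\pi)$. ∎

The proof also shows how to find $K(\pi)$: compute the two ranks $d_1(B),d_2(B)$ at a random matrix $B$.

### 3.2 Measure $g_t$: the Upper Bound

The idea is to multiply the small eigenvalues of $X$ and of $Z$ by $1+u$. This moves the data only slightly. It is also injective, and it expands volume in the space of data by at least $(1+u)^K$.

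**Theorem 3.3** *Let the data come from Algorithm 2.2, let $\mu>0$, and set*
$$\theta:=\tfrac12\,\omega\sqrt\mu\,\big(T_l^{-1/2}+T_u^{1/2}\big).$$
*Then, for all $u\ge0$,*
$$\mathbb E\left[\mathbf 1_{\mathcal F}\,(1+u)^{K(\pi(\mu))}\right]\le e^{\theta u}.\tag{3.4}$$
*Consequently, for all integers $j,k\ge1$,*
$$\Pr[K(\pi(\mu))\ge j]\le\left(\frac{e\theta}{j}\right)^{j},\qquad 
\Pr[g_t\ge k]\le\left(\frac{e\theta}{t(k)}\right)^{t(k)}.\tag{3.5}$$

The right side of (3.4) is the generating function of a Poisson variable with mean $\theta$.

**Proof.** Put $\epsilon_1=\sqrt{\mu/T_l}$ and $\epsilon_2=\sqrt{\mu T_u}$. A central pair with reading $(r,k,s)$ satisfies
$$x_i<\epsilon_1\iff i>r,\qquad z_j<\epsilon_2\iff j\le r+k.\tag{3.6}$$
Fix $\delta>0$. For $a=1,2$, choose a nondecreasing $C^1$ function $h_a:[0,\infty)\to[0,\epsilon_a+\delta]$ that is the identity on $[0,\epsilon_a]$. Let $\Phi$ be the map of Lemma 2.4 with
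$$\phi=x+u\,h_1\circ x,\qquad \psi=z+u\,h_2\circ z.$$

*Volume.* Compare (2.2) for $\Phi$ and for $F$, with $w_1\ge\dots\ge w_n$. The factor for $(i,j)\in S$ is multiplied by $1+u\,h_1[x_i,x_j]$. The factor for $(i,j)\notin S$ is multiplied by $1+u\,h_2[z_i,z_j]$. All these multipliers are at least $1$. By (3.6), those counted in (3.1) equal $1+u$. Writing $\pi_W$ for the reading at $W$, Lemma 3.2(1) gives
$$\det\Phi'(W)\ge(1+u)^{K(\pi_W)}\det F'(W).\tag{3.7}$$

*Density.* Define
$$\varrho_a^*(Y)=\sup\{\varrho_a(Y-V):0\preceq V\preceq u(\epsilon_a+\delta)I\},$$
and define $f^*$ by (2.1) with $\varrho_a^*$ in place of $\varrho_a$. The matrices $uh_1(X)$ and $uh_2(Z)$ are admissible choices of $V$, so $f(F(W))\le f^*(\Phi(W))$. The set of admissible $V$ is a translate of the spectral norm ball of radius $u(\epsilon_a+\delta)/2$. Hence
$$\int f^*=\int\varrho_1^*\int\varrho_2^*\le e^{(\theta+\omega\delta)u}.$$

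*Change of variables.* Both $F$ and $\Phi$ are injective. Using (3.7),
$$\mathbb E\big[\mathbf 1_{\mathcal F}(1+u)^{K}\big]=\int(1+u)^{K(\pi_W)}f(F(W))\det F'(W)\,dW\le\int f^*(\Phi(W))\det\Phi'(W)\,dW\le\int f^*.$$
Letting $\delta\downarrow0$ proves (3.4). Markov's inequality with $u=j/\theta$ gives the first bound in (3.5). The second follows from $K(\pi(\mu))\ge t(g_t)$. ∎

### 3.3 Measure $g_t$: the Lower Bound

**Theorem 3.4** *Fix the instance, the tolerances and the noise densities in Algorithm 2.2. Suppose that these densities are bounded away from zero on bounded sets, as they are for Gaussian noise. Then, for every $\pi$,*
$$\Pr[\pi(\mu)=\pi]=\Theta\big(\mu^{K(\pi)/2}\big)\qquad\text{as }\mu\downarrow0.$$

**Proof.** The upper estimate is (3.5), and is trivial if $K(\pi)=0$. For the lower estimate, take $S,Q_0,\ell$ from Lemma 3.2(2). The probability is the integral of $f(F(W))\det F'(W)$ over $\{\pi_W=\pi\}$.

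By Weyl's integration formula, $dW$ is a constant times $\prod_{i<j}(w_i-w_j)\,dw\,dQ$, where $w_1>\dots>w_n$ and $dQ$ is Haar measure. Keep only the term $S$ in (2.2). By (3.3), the diagonal positions in $S$ are the first $\ell$. So the measure being integrated is at least a constant times
$$f(F(W))\,p_S(Q)\prod_{\substack{(i,j)\in S\\ i<j}}(x_i-x_j)\prod_{\substack{(i,j)\notin S\\ i<j}}(z_j-z_i)\ \prod_{i\le\ell}dx_i\prod_{j>\ell}dz_j\ dQ.\tag{3.8}$$

Restrict $Q$ to a neighbourhood of $Q_0$ on which $p_S$ is bounded away from zero. Restrict the eigenvalues as follows.

- For $i\le\min(r,\ell)$, let $x_i$ range over a subinterval of $[1,2]$.
- For $i>\max(r+k,\ell)$, let $z_i$ range over a subinterval of $[1,2]$.
- For each remaining $i$, let $z_i/x_i$ range over a subinterval of $(0,T_l)$, $(T_l,T_u)$ or $(T_u,\infty)$, according to the block that contains $i$.

The intervals are compact, have positive length, and do not depend on $\mu$. Within each of the three classes they are disjoint and arranged so that $x_i$ decreases with $i$. In the last class, $x_i$ and $z_i$ are both $\Theta(\sqrt\mu)$.

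For small $\mu$, the reading on this region is $\pi$, and the ratios $x_{i+1}/x_i$ stay below a constant less than $1$. Also $F(W)$ stays bounded, so $f(F(W))$ is bounded away from zero.

Each $(i,j)\in S$ now contributes $\Theta(x_i)$ to the integral of (3.8), as a difference if $i<j$ and as the length of an interval if $i=j$. Since $i\le\ell$, this is $\Theta(1)$ for $i\le r$ and $\Theta(\sqrt\mu)$ for $i>r$. Likewise, each $(i,j)\notin S$ contributes $\Theta(z_j)$. Since $j>\ell$, this is $\Theta(1)$ for $j>r+k$ and $\Theta(\sqrt\mu)$ for $j\le r+k$.

By (3.1), the product is $\Theta(\mu^{\operatorname{cost}(S)/2})=\Theta(\mu^{K(\pi)/2})$. ∎

### 3.4 Measure $g_s$

For a tolerance $T_s>1$, the measure $g_s$ of [18] counts the eigenvalues of $X+Z$ that are at most $2T_s\sqrt\mu$, where $\mu=\operatorname{trace}XZ/n$. On the central path, this condition says that $z_i/x_i\in[T^{-2},T^2]$ with $T=T_s+\sqrt{T_s^2-1}$. The endpoints have probability zero. So $g_s=g_t$ almost surely for these tolerances, and both theorems apply.

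A solver leaves the path and stops at a value of $\mu$ that depends on the data. To allow for this, fix $\gamma\in(0,1]$ and call a strictly feasible pair *$\gamma$-centred* if $\lambda_{\min}(XZ)\ge\gamma\mu$. For data in $\mathcal F$, the central path converges to an optimal pair $(X^*,Z^*)$, see [9].

**Corollary 3.5** *Let the data come from Algorithm 2.2, and let $k\ge1$ and $\epsilon,\bar\mu>0$. Then*
$$\Pr\big[D\in\mathcal F\text{ and }X^*+Z^*\text{ has at least }k\text{ eigenvalues}\le\epsilon\big]\le\left(\frac{e\,\omega\epsilon}{t(k)}\right)^{t(k)},$$
$$\Pr\big[\text{some }\gamma\text{-centred pair with }\mu\le\bar\mu\text{ has }g_s\ge k\big]\le\left(\frac{2e\,\omega\,nT_s\sqrt{\bar\mu}}{\gamma\,t(k)}\right)^{t(k)}.$$

**Proof.** For $\mu<\epsilon^2$, apply Theorem 3.3 with $T_l=\mu/\epsilon^2$ and $T_u=\epsilon^2/\mu$. Then $\theta=\omega\epsilon$, and $g_t$ counts the indices with $x_i,z_i<\epsilon$. If $X^*+Z^*$ has $k$ eigenvalues strictly below $\epsilon$, then $g_t\ge k$ for all small $\mu$. Fatou's lemma bounds the probability of this event. The first claim follows by continuity of the bound in $\epsilon$.

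Now let $(X,Z)$ be $\gamma$-centred. From $\langle X-X^*,Z-Z^*\rangle=0$ we get
$$\langle X^*,Z\rangle+\langle X,Z^*\rangle=n\mu.$$
Since $Z\succeq\gamma\mu X^{-1}$, this gives $\operatorname{trace}X^{-1}X^*\le n/\gamma$, and so $X^*\preceq(n/\gamma)X$. Similarly $Z^*\preceq(n/\gamma)Z$. The second claim therefore follows from the first, with $\epsilon=2nT_s\sqrt{\bar\mu}/\gamma$. ∎

## 4 Examples

### 4.1 Generated Instances that Attain the Bound

Let $n=3k$, and let $M$ consist of the matrices
$$\begin{bmatrix}H&R&-Y/\sqrt2\\ R^T&Y&0\\ -Y/\sqrt2&0&0\end{bmatrix},\qquad H,Y\in\mathcal S^k,\ R\in\mathbb R^{k\times k}.\tag{4.1}$$
With $\widehat U:=(U_{13}+U_{31})/\sqrt2$, we have
$$L=\{U:U_{11}=0,\ U_{12}=0,\ U_{22}=\widehat U\}.$$
Let $A_1$ be the element of $M$ with $H=R=0$ and $Y=I$, and extend it to a basis $A_1,\dots,A_m$. These are the constraint matrices. Set
$$\bar X=\operatorname{Diag}(I,0,0),\qquad \bar C=\bar Z=\operatorname{Diag}(0,0,I),\qquad \bar b=\mathcal A(\bar X).$$

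An element of $M$ is determined by its first block column, so these columns of the $A_i$ are linearly independent. The instance is therefore an output of [18, Algorithm 2.3], with gap $k$.

Its optimal pair is unique. On the primal side, $X_{33}=0$ forces $X_{13}=X_{23}=0$ and then $X_{22}=0$. On the dual side, $Z\bar X=0$ forces $Z=\bar Z$.

Both problems satisfy Slater's condition. Add to $\bar X$ the element of $L$ with $U_{13}=I$, $U_{22}=\sqrt2I$, $U_{23}=0$, $U_{33}=2I$. Add to $\bar Z$ the element (4.1) with $H=Y=I$, $R=0$.

**Theorem 4.1** *Perturb this instance by Gaussian noise $\sigma G_1,\sigma G_2$. Fix $\tau>0$ and $T\ge2$, and take $\sqrt\mu=\tau\sigma$, $T_l=T^{-2}$, $T_u=T^2$. There is a standard Gaussian $\Gamma\in\mathcal S^k$ such that, almost surely,*
$$\lim_{\sigma\downarrow0}g_t=\big|\{i:|\lambda_i(\Gamma)|<\tfrac\tau2(T-T^{-1})\}\big|.$$
*If $\tau T\le\sqrt k$, then*
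$$\frac12\left(\frac{\tau T}{11\sqrt k}\right)^{t(k)}\le\lim_{\sigma\downarrow0}\Pr[g_t\ge k]\le\left(\frac{29\,\tau T}{\sqrt k}\right)^{t(k)}.$$

**Proof.** The matrix $G=P_MG_1-P_LG_2$ is standard Gaussian, and so is its block $\Gamma:=G_{22}$. Fix $G$. The linear constraints read
$$X-\bar X-\sigma G\in L,\qquad Z-\bar Z+\sigma G\in M.\tag{4.2}$$

Let $X^\circ,Z^\circ$ be the Slater points above. For small $\sigma$, the matrices $X^\circ+\sigma G$ and $Z^\circ-\sigma G$ are Slater points of the perturbed instance. Its central pair satisfies
$$\langle X-X^\circ-\sigma G,\ Z-Z^\circ+\sigma G\rangle=0,$$
and hence stays bounded. Every limit point is optimal for the unperturbed instance. By uniqueness,
$$\eta:=\sigma+\|X-\bar X\|+\|Z-\bar Z\|\to0.$$

From $XZ=\mu I$ we get $\bar X(Z-\bar Z)+(X-\bar X)\bar Z=O(\eta^2)$. In blocks,
$$Z_{11},\ Z_{12},\ X_{23},\ X_{33},\ X_{13}+Z_{13}=O(\eta^2).$$
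From (4.2),
$$X_{11}-I,\ X_{12},\ Z_{23},\ Z_{33}-I,\ Z_{13}+Z_{22}/\sqrt2=O(\sigma),$$
and also
$$X_{22}-\widehat X=\sigma(\Gamma-\widehat G),\qquad Z_{22}+\widehat Z=-\sigma(\Gamma+\widehat G).$$
Subtracting the last two equations gives
$$X_{22}-Z_{22}=2\sigma\Gamma+O(\eta^2).\tag{4.3}$$

The $(2,2)$ block of $XZ=\mu I$ gives $X_{22}Z_{22}=\mu I+O(\eta^3)$. Together with (4.3), this yields $\|X_{22}\|^2+\|Z_{22}\|^2=O(\sigma^2+\eta^3)$. All blocks have now been estimated, and $\eta=O(\sigma+\eta^{3/2})$. Since $\eta\to0$, we conclude that $\eta=O(\sigma)$.

Thus $W=X-Z=\operatorname{Diag}(I,0,-I)+O(\sigma)$, with $W_{22}=2\sigma\Gamma+O(\sigma^2)$. By first order perturbation theory, $W$ has the $k$ eigenvalues $2\sigma\lambda_i(\Gamma)+O(\sigma^2)$, and its other eigenvalues tend to $\pm1$. An index counts towards $g_t$ exactly when $|w_i|<(T-T^{-1})\sqrt\mu$. This proves the limit.

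The upper bound is (3.5) with $\theta=(3k)^{3/2}\tau T$ and $t(k)\ge k^2/2$. For the lower bound, note that $\frac\tau2(T-T^{-1})\ge\frac38\tau T$. The standard estimate $\Pr[\|\Gamma\|_2\ge\sqrt{2k}+v]\le2e^{-v^2/2}$, see [7], gives $\Pr[\|\Gamma\|_2<4\sqrt k]\ge\frac12$. Scaling a set by $a\in(0,1]$ multiplies its Gaussian measure by at least $a^{t(k)}$. Take $a=3\tau T/(32\sqrt k)$. ∎

### 4.2 Two Computations of the Exponent

The random tests in [18] use $n=30$, $m=10$, dual rank $4$, and gaps $g=0,\dots,25$. The correct reading is $(26-g,g,4)$. For every one of these gaps, the right side of (1.1) equals
$$t(26)-10=341.$$
So, for almost every $\mathcal A$ of this size, all 26 readings have probability of the same order $\mu^{341/2}$ under Gaussian noise. This includes the reading with no gap. At these dimensions, the exponent is set by the low dual rank.

Structured constraints can make (1.1) strict. Let $n\ge3$, let $\mathcal A(X)$ be the first column of $X$, and let $\pi=(2,0,n-2)$. The right side of (1.1) is $0$. But $\mathcal A$ maps the three-dimensional space $\mathcal U_Q$ into $\operatorname{span}\{q_1,q_2\}$, so $K(\pi)\ge1$.

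## 5 Conclusion

For every onto constraint map, and Gaussian noise in $b$ and $C$, we have found the exact order in $\mu$ of the probability of each reading at fixed tolerances. A measured gap of size $k$ costs at least $k(k+1)/2$ powers of $\sqrt\mu/\sigma$, however badly conditioned the instance is. Any further cost is given by the two intersection dimensions in Definition 3.1.

The constant in Theorem 3.4 depends on the instance, and Theorem 4.1 settles the dependence on dimension only for $n=3k$. When $k$ is much smaller than $n$, we do not know whether the factor $n^{3/2}$ in (1.2) is needed. For $k=1$, the corresponding factor for a fixed matrix plus Gaussian noise is $\sqrt n$, see [1].
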